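# How Large Must Subnetworks Be? Nearly Tight Bounds for Decomposing Choice-Based Airline Revenue

Claude

*Autonomous unpublished manuscript*

Subnetwork models for airline schedule design and fleet assignment replace network revenue by a sum of terms, each involving a few flights. We determine how many flights such a term must involve when revenue is given by the deterministic sales-based linear program under the general attraction model. Error is additive and is measured against a *coupling weight* $C$, which totals connecting demand and market-share-weighted demand at the highest fare. We prove that on every network, overlapping subnetworks of $\exp(O(\varepsilon^{-1}\ln\varepsilon^{-1}))$ flights approximate revenue within $\varepsilon C$, simultaneously for all schedules and fleet assignments. This size does not depend on the size of the network, its hubs or its markets. We also prove that $\exp(\Omega(\varepsilon^{-1}/\ln\varepsilon^{-1}))$ flights are necessary in the worst case, whatever functions are attached to the subnetworks. The lower bound holds with nonstop itineraries, multinomial logit demand and arbitrarily small market shares, so passenger substitution alone causes it. In contrast, partitions and fare splits can have error of order $C$ even when a subnetwork may hold a quarter of all flights.

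*Key words*: Airline, Fleet Assignment, Passenger Choice, Decomposition, Local Algorithms, Approximate Degree

---

## 1. Introduction

An airline decides which flights to operate, and with which aircraft, by weighing cost against revenue. Operating cost can be attributed to individual flights, but revenue cannot. A connecting passenger needs a seat on several flights, and a passenger turned away from one flight may book another. Through chains of such effects, a change of aircraft can alter the value of seats far away in the network.

Barnhart et al. (2009) proposed a middle course between ignoring these effects and modeling all of them. They divide the flights into small subnetworks, tabulate revenue for each, and optimize the sum of the tables. Yan, Barnhart and Vaze (2022) extended this approach to choice-based demand and optimized the division of fares among subnetworks. Their error bound charges the entire potential revenue of the products that must be removed to disconnect the network. A strongly coupled network resists this treatment. In their larger instance, one subnetwork retained between 532 and 661 of the 815 flights, and they left the design of better partitions as a research direction.

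A more basic question lies behind the search for a partition. Is choice-based revenue close to a sum of small pieces at all, and how small can the pieces be? We answer this question for the revenue model of Yan et al. Let $K(\varepsilon)$ be the smallest subnetwork size that achieves error $\varepsilon C$ on every instance, where $C$ is the coupling weight defined in Section 3. Subnetworks may overlap and their tables may be arbitrary. We prove that

$$\ln K(\varepsilon)=\varepsilon^{-1+o(1)}\qquad\text{as }\varepsilon\to0 .$$

Our contributions are as follows.

- *A decomposition for every network*: The required subnetwork size depends on $\varepsilon$ alone. We assume nothing about topology, hub degree, itinerary length or the number of products in a market. For fixed $\varepsilon$ and a fixed number of fleet types, this gives a composite variable formulation of size linear in the number of flights. The same holds under bounded, arbitrarily correlated demand scenarios.
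- *A nearly matching lower bound*: No choice of subnetworks and real-valued tables improves the exponent by more than logarithmic factors. The hard instances have only nonstop itineraries. Under independent demand, such instances would decompose exactly into single flights.
- *Limits of existing decompositions*: On a single-hub instance, disjoint subnetworks have error of order $C$ whatever their tables. Fare splits have error of order $C$ even when subnetworks overlap. A guarantee for all networks must therefore abandon both restrictions.

These results concern the representation of revenue. We do not claim that the resulting integer program can be solved in polynomial time, and our constants are too large for direct use.

Section 2 reviews earlier work and Section 3 presents the model. Section 4 states the main results. Sections 5 and 6 give the constructions for the upper and lower bounds, and Section 7 concludes. All proofs are in Appendix A.

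## 2. Related Literature

**Revenue Models in Fleet Assignment.** The model of Hane et al. (1995) has one revenue term per flight. Barnhart et al. (2002) modeled itineraries explicitly, and Barnhart et al. (2009) introduced subnetworks and composite variables. Wang et al. (2014) evaluated revenue with the sales-based linear program of Gallego et al. (2015). Our closest predecessor is Yan et al. (2022), whose Propositions 2 and 3 bound the error of a given partition with split fares. We know of no earlier guarantee that relates error to subnetwork size on all networks, and of no lower bound covering all decompositions.

**Local Algorithms.** Kuhn et al. (2016) approximate packing linear programs using local information, and Parnas and Ron (2007) turn local algorithms into sampling estimators. Such results suggest decompositions for bounded-degree networks, but the neighborhood of a hub flight can be arbitrarily large. Cetin et al. (2025) evaluate single coordinates of a stochastic gradient method by recursive sampling, at cost exponential in a polynomial of $1/\varepsilon$, to obtain online packing policies. Our upper bound uses the same recursive idea. We apply it to the extragradient method (Korpelevich 1976, Nemirovski 2004, Juditsky et al. 2011), with diagonal scaling as in Pock and Chambolle (2011). The new steps are a saddle point form of choice-based revenue whose matrix has total weight $O(C)$, and a sampled treatment of seat constraints whose error is also proportional to $C$.

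Behnezhad et al. (2023) prove a $\Delta^{\Omega(1/\varepsilon)}$ query lower bound for estimating matching size in an unknown $n$-vertex graph of degree $\Delta$, where $\log^4 n\le\Delta\le n^{\varepsilon}$. That bound does not cover our setting, in which the network is known and tables may have large entries that cancel.

**Approximation by Polynomials.** On the Boolean cube, sums of functions of $K$ variables are exactly the polynomials of degree at most $K$. Our question is therefore one of approximate degree (Nisan and Szegedy 1994). Feldman and Vondrák (2016) approximate valuation functions by functions of few variables on average, whereas optimization requires accuracy at every plan. Our lower bound uses the polynomial method for the collision problem (Aaronson and Shi 2004), through the small-range distributions of Zhandry (2012). It also uses the Maiorana–McFarland construction of sign patterns with flat Fourier spectrum (McFarland 1973). Our contribution there is to show that logit substitution can carry out a fast Hadamard transform with small coupling weight.

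## 3. Choice-Based Revenue

Let $\mathcal L$ be the set of flights and $\mathcal F$ the set of fleet types. A *plan* $\mathbf x$ gives each flight a compatible fleet type, or cancels it if it is optional. There are at most $(|\mathcal F|+1)^{|\mathcal L|}$ plans. Under plan $\mathbf x$, flight $l$ has $\kappa_l(\mathbf x)\ge0$ seats. Seats and demands are real numbers. A plan is *feasible* if it meets the aircraft balance and availability constraints. The planning problem CSD-FAM maximizes revenue minus operating cost over feasible plans.

Each product $p$ has a fare $h_p>0$ and uses $\nu_p\ge1$ flights. We write $p\ni l$ if it uses flight $l$. The products are partitioned into nonempty consideration sets $\mathcal P(m)$, one for each market $m$. As in Yan et al. (2022), a market may be a segment of an origin-destination pair. Market $m$ has size $\Lambda_m>0$ and outside attractiveness $w_m>0$. Product $p$ has attractiveness $w_p>0$ and shadow attractiveness $\tilde w_p\in[0,w_p]$. Multinomial logit (MNL) demand has $\tilde w_p=0$, and independent demand has $\tilde w_p=w_p$.

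Whenever $p$ and $m$ appear together, $m$ is the market of $p$. Put

$$\hat w_m=w_m+\sum_{p\in\mathcal P(m)}\tilde w_p,\qquad v_p=\frac{w_p}{\hat w_m},\qquad \theta_p=1-\frac{\tilde w_p}{w_p}.$$

The sales-based linear program imposes $\sum_{p\in\mathcal P(m)}\theta_ps_p+\hat w_ms_m/w_m=\Lambda_m$ and $s_p/w_p\le s_m/w_m$ on product sales $s_p$ and outside sales $s_m$. Eliminating $s_m$ gives $s_p\le v_p(\Lambda_m-\sum_{p'\in\mathcal P(m)}\theta_{p'}s_{p'})$. Revenue is therefore

$$
\begin{aligned}
r(\mathbf x)=\max_{\mathbf s\ge0,\ \mathbf z}\quad&\sum_p h_ps_p\\
\text{s.t.}\quad&\sum_{p\ni l}s_p\le\kappa_l(\mathbf x)&&\forall l,\\
&\sum_{p\in\mathcal P(m)}\theta_ps_p\le z_m&&\forall m,\\
&s_p+v_pz_m\le v_p\Lambda_m&&\forall p.
\end{aligned}\tag{1}
$$

We write $r(\mathbf x;\mathbf h)$ when the fares vary.

Let $\bar h=\max_ph_p$. The demand for $p$ when it is offered alone, and the airline's share of market $m$ when everything is offered, are

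$$d_p=\frac{\Lambda_mv_p}{1+\theta_pv_p},\qquad \sigma_m=\frac{\sum_{p\in\mathcal P(m)}w_p}{w_m+\sum_{p\in\mathcal P(m)}w_p}.$$

**Definition 1 (Coupling Weight).** The coupling weight of an instance is
$$C=\bar h\sum_p(\nu_p-1+\sigma_m)\,d_p .$$

The term $\nu_p-1$ accounts for connections and the term $\sigma_m$ for substitution. If itinerary lengths and fare ratios are bounded, then $C=O(\sum_ph_pd_p)$. It is much smaller than this when most passengers fly nonstop and market shares are low.

Both of our bounds start from the standard bid-price form of (1). For $\alpha\in\mathbb R^{\mathcal L}_{\ge0}$, let $\alpha(p)$ be the sum of $\alpha_l$ over the flights of $p$. Let $\beta_m(\alpha)$ be the unique root of

$$\beta=\sum_{p\in\mathcal P(m)}v_p\big(h_p-\alpha(p)-\theta_p\beta\big)^+ .\tag{2}$$

**Lemma 1.** *We have $0\le\beta_m(\alpha)\le\sigma_m\bar h$, and*
$$r(\mathbf x)=\min_{\alpha\in[0,\bar h]^{\mathcal L}}\Big\{\sum_l\kappa_l(\mathbf x)\alpha_l+\sum_m\Lambda_m\beta_m(\alpha)\Big\}.$$

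## 4. Decomposition into Overlapping Subnetworks

### 4.1. The Trade-off between Size and Accuracy

**Definition 2 (Decomposition).** A *$(K,\varepsilon)$-decomposition* consists of sets $\mathcal L^1,\mathcal L^2,\ldots$ of at most $K$ flights each, and real-valued functions $r_1,r_2,\ldots$ called *tables*. Each $r_k$ depends only on the decisions for flights in $\mathcal L^k$, and
$$\Big|r(\mathbf x)-\sum_kr_k(\mathbf x)\Big|\le\varepsilon C\qquad\text{for every plan }\mathbf x .$$

The sets may overlap and the tables may be negative. Adding the constant $\varepsilon C$ turns a decomposition into an upper bound on revenue.

**Theorem 1.** *There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) Every instance of (1) has a $(K,\varepsilon)$-decomposition with $O(\varepsilon^{-2}|\mathcal L|\ln(|\mathcal F|+1))$ subnetworks and*
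$$K\le\exp\Big(\frac{c_2\ln(1/\varepsilon)}{\varepsilon}\Big).$$
*For fixed $\varepsilon$, a randomized algorithm finds one in polynomially many arithmetic operations, with probability at least $1-2^{-|\mathcal L|}$.*

*(b) For every $\bar\sigma\in(0,1)$, there is an instance on which every $(K,\varepsilon)$-decomposition, with any number of subnetworks, has*
$$K\ge\exp\Big(\frac{c_1}{\varepsilon\ln(1/\varepsilon)}\Big).$$
*The instance has MNL demand, only nonstop products, at most three products per market, at most four markets per flight, and all market shares at most $\bar\sigma$.*

The constants in (b) do not depend on $\bar\sigma$. The ratio of coupling weight to error tolerance thus governs the worst-case subnetwork size however small the market shares are.

### 4.2. A Composite Variable Reformulation

Given a decomposition, introduce a variable $\lambda_{k,j}\ge0$ for each subnetwork $k$ and each combination $j$ of decisions on $\mathcal L^k$. Link these to the binary flight-fleet variables $x_{l,f}$ by

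$$\sum_j\lambda_{k,j}=1,\qquad \sum_{j\text{ assigns }f\text{ to }l}\lambda_{k,j}=x_{l,f}\qquad\forall k,\ l\in\mathcal L^k,\ f.$$

Keep the cover, balance and availability constraints, and replace revenue by $\sum_{k,j}r_k(j)\lambda_{k,j}$.

**Corollary 1.** *For fixed $\varepsilon$ and $|\mathcal F|$, CSD-FAM has a formulation of this kind with $O(|\mathcal L|)$ variables and constraints whose optimal plans lose at most $2\varepsilon C$ in profit. Suppose instead that fares, attractiveness values and market sizes are bounded random variables, revealed after planning and before sales, with $C\le\bar C$ almost surely. Then such a formulation exists for expected profit, with loss at most $2\varepsilon\bar C$.*

The size bound is independent of the numbers of products, markets and scenarios.

### 4.3. Limits of Partitions and Fare Splits

The decomposition of Yan et al. (2022) is special in two ways. Its subnetworks are disjoint, and its tables come from a *fare split*. That is, $r_k(\mathbf x)=r(\mathbf x^k;\mathbf h^k)$, where $\mathbf h^k\ge0$ and $\sum_k\mathbf h^k=\mathbf h$. The plan $\mathbf x^k$ agrees with $\mathbf x$ on $\mathcal L^k$ and uses the largest compatible aircraft elsewhere. Either restriction alone rules out Theorem 1(a).

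**Proposition 1.** *There are arbitrarily large single-hub instances on which every $(K,\varepsilon)$-decomposition with $K\le|\mathcal L|/4$ satisfies the following.*

*(a) If its subnetworks are disjoint, then $\varepsilon\ge1/24$.*

*(b) If its tables come from a fare split, then $\varepsilon\ge1/9$, even if its subnetworks overlap.*

## 5. Constructing the Decomposition

We construct a random estimate of $r(\mathbf x)$ whose network part inspects only a few flights, chosen without looking at $\mathbf x$. Each independent run supplies one subnetwork and its table.

### 5.1. A Saddle Point Form

The first step separates each flight's own seat constraint from the interactions between flights.

**Lemma 2.** *There are finite sets $I,J$, a matrix $A\in\mathbb R^{I\times J}$, vectors $a,b$, disjoint sets $J_l\subseteq J$ and numbers $e_j\ge0$, all independent of $\mathbf x$, such that*
$$r(\mathbf x)=\max_{\xi\in\Xi(\mathbf x)}\ \min_{\eta\in[0,1]^I}\Phi(\xi,\eta),\qquad\Phi(\xi,\eta)=a^\top\xi+b^\top\eta-\eta^\top A\xi,$$
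$$\Xi(\mathbf x)=\Big\{\xi\in[0,1]^J:\ \sum_{j\in J_l}e_j\xi_j\le\kappa_l(\mathbf x)\ \ \forall l\Big\}.$$
*Moreover, $\sum_{i,j}|A_{ij}|\le6C$, and $|b_i|\le\sum_j|A_{ij}|$ for every $i$.*

Write $u=(\xi,\eta)$ and $U(\mathbf x)=\Xi(\mathbf x)\times[0,1]^I$. Give each coordinate $j\in I\cup J$ a weight $\omega_j>0$ that is at least the absolute sum of its row or column of $A$. Choose the weights to have total $W=13C$. In this section and its proofs, we use the inner product $\langle u,u'\rangle=W^{-1}\sum_j\omega_ju_ju_j'$ and its norm. The unit box then has diameter one.

Define a vector $g$ and a matrix $S$ by

$$g_j=\frac{a_j}{\omega_j},\quad (Su)_j=-\frac{(A^\top\eta)_j}{\omega_j}\quad(j\in J),\qquad g_i=-\frac{b_i}{\omega_i},\quad (Su)_i=\frac{(A\xi)_i}{\omega_i}\quad(i\in I).$$

Every row of $S$ has absolute sum at most one, and $\omega_j|S_{jj'}|$ is symmetric in $j,j'$. The Cauchy–Schwarz inequality therefore gives $\|Su\|\le\|u\|$. Let $\Pi(y)$ denote the projection of $g+y$ onto $U(\mathbf x)$.

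### 5.2. Sampling

Both $S$ and $\Pi$ may combine very many coordinates. We replace them by versions that use $q$ samples.

To compute $(\hat Su)_j$, make $q$ independent draws and average them. A draw returns $\operatorname{sign}(S_{jj'})u_{j'}$ with probability $|S_{jj'}|$, and zero with the remaining probability. For $u$ in the unit box, the entries of $\hat Su$ lie in $[-1,1]$ and

$$\mathbb E\|\hat Su-Su\|\le q^{-1/2}.\tag{3}$$

The projection separates over *blocks*. Each $J_l$ is a block with capacity $\kappa_l(\mathbf x)$. Every other coordinate $j$ is a block by itself, with $e_j=0$ and capacity zero. For a block $\mathcal B$ with capacity $\kappa$ and total weight $\omega_{\mathcal B}$, and for $\mu\in\{0,1\}$, define

$$V^\mu_{\mathcal B}(y)=\max\Big\{\sum_{j\in\mathcal B}\omega_j\big[(g_j+y_j)u_j-\tfrac\mu2u_j^2\big]:\ u\in[0,1]^{\mathcal B},\ \sum_{j\in\mathcal B}e_ju_j\le\kappa\Big\}.$$

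For $\mu=1$, the maximizer is the restriction of $\Pi(y)$ to $\mathcal B$.

**Lemma 3.** *Let $y\in[-2,2]^{\mathcal B}$. Draw $q$ independent indices from $\mathcal B$ with probabilities $\omega_j/\omega_{\mathcal B}$. From $\kappa$, the instance data and the sampled entries of $y$, one can compute $\hat V^\mu_{\mathcal B}(y)$ and $\hat\lambda\ge0$ with the following properties.*

*(a) $\mathbb E|\hat V^\mu_{\mathcal B}(y)-V^\mu_{\mathcal B}(y)|\le6\omega_{\mathcal B}/\sqrt q$, and always $|\hat V^\mu_{\mathcal B}(y)-V^\mu_{\mathcal B}(0)|\le\omega_{\mathcal B}\max_j|y_j|$.*

*(b) For $\mu=1$, let $\hat\Pi(y)_j$ be $g_j+y_j-\hat\lambda e_j/\omega_j$ clipped to $[0,1]$. Then*
$$\mathbb E\sum_{j\in\mathcal B}\omega_j\big(\hat\Pi(y)_j-\Pi(y)_j\big)^2\le24\omega_{\mathcal B}/\sqrt q .$$

These bounds do not depend on $g$. This is why the final error scales with $C$ rather than with total revenue. On coordinates in $I$, the maps $\hat\Pi$ and $\Pi$ coincide.

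### 5.3. The Algorithm

**Algorithm 1** Generate one table

*Input:* an integer $T\ge1$. Set $q=T^4$. Every sampled operation uses fresh samples.

1. Set $\hat u^0=0$. For $t=0,\ldots,T-1$, set
$$\hat u^{t+1/2}=\hat\Pi(\hat u^t+\hat S\hat u^t),\qquad \hat u^{t+1}=\hat\Pi(\hat u^t+\hat S\hat u^{t+1/2}).$$
2. Let $\bar u=T^{-1}\sum_t\hat u^{t+1/2}$, and let $\bar\eta$ be its restriction to $I$.
3. For each block $\mathcal B\subseteq J$, set $Y_{\mathcal B}=\hat V^0_{\mathcal B}(\hat S\bar u)-V^0_{\mathcal B}(0)$. For each $i\in I$, set $Y_{\{i\}}=b_i\bar\eta_i$.
4. Draw a block $\mathcal B$ with probability $\omega_{\mathcal B}/W$. Return $Z(\mathbf x)=WY_{\mathcal B}/\omega_{\mathcal B}$.

No sampling distribution depends on $\mathbf x$. We may therefore draw all indices first and regard $Z$ as a function of the plan. It serves as a correction to
$$r_0(\mathbf x)=\sum_{\mathcal B\subseteq J}V^0_{\mathcal B}(0),$$
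each of whose terms depends on at most one flight.

**Proposition 2.** *For every outcome of the sampling, $|Z|\le W$ and $Z$ depends on at most $(T^4+1)^{4T+3}$ flights. For every plan $\mathbf x$,*
$$|r_0(\mathbf x)+\mathbb EZ(\mathbf x)-r(\mathbf x)|\le30W/T .$$

Averaging independent copies of $Z$ gives Theorem 1(a).

## 6. Instances That Require Large Subnetworks

The optimal revenue of a logit market has a kink at the bid prices for which the airline is indifferent about offering a low fare. We use these kinks to penalize violations of linear relations among bid prices. The relations form a fast Hadamard transform, which mixes $2^D$ inputs in only $D$ layers.

### 6.1. The Instance

Fix an integer $k\ge4$ and a number $\tau\in(0,1/4]$. Put

$$N=2^k,\quad D=2k,\quad n=2^D=N^2,\quad B=24\sqrt{\ln(2\cdot10^5D)},\quad \gamma=\frac{\tau}{1+\tau},\quad\Lambda=\frac{4B}{\gamma\tau}.$$

There is a flight $(t,i)$ for each layer $t=0,\ldots,D$ and each $i\in\{0,1\}^D$. Take $t\ge1$ and indices $i,i'$ that differ only in bit $t$, with $i_t=0$. They define a *gate*, made of the flights
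$$\mathsf a=(t-1,i),\qquad\mathsf b=(t-1,i'),\qquad\mathsf c=(t,i),\qquad\mathsf d=(t,i').$$
Each gate has two ordered *triples*, $(\mathsf a,\mathsf b,\mathsf c)$ and $(\mathsf c,\mathsf d,\mathsf a)$. All demand is MNL and all products are nonstop.

*Gate markets.* For each triple $(l_1,l_2,l_3)$, create an auxiliary flight $\mathsf e$ and two markets of size $\Lambda$.

- The first market has a high-fare product on each of $l_1$ and $l_2$, each with attractiveness $\tau$.
- The second has a high-fare product on $l_3$, with attractiveness $\sqrt2\tau$.

The high fare is $5B$. In either market, let $w\le1/2$ be the total attractiveness of the high-fare products. The outside option has attractiveness $1-w$. The market also has a low-fare product on $\mathsf e$, with attractiveness $\tau$ and fare $B+4wB$.

*Boundary markets.* Each flight in layer $0$ or $D$ serves two further markets, each with a single product. Both have size $B/\tau$, product attractiveness $\tau$ and outside attractiveness $1-\tau$. Their fares are $B+1$ and $B-1$.

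Write bid prices as $\alpha_l=B+y_l$, so that $y\in[-B,4B]^{\mathcal L}$. Let $y^t\in\mathbb R^n$ be the part of $y$ in layer $t$. Let $U_t$ be the orthogonal map that applies $(s,s')\mapsto(s+s',s-s')/\sqrt2$ along bit $t$. Define

$$\mathsf{res}(y)=\sum_{t=1}^D\|y^t-U_ty^{t-1}\|_1,\qquad \mathsf{out}(y)=\sum_{t\in\{0,D\}}\sum_i(|y_i^t|-1)^+ .$$

Norms and dot products in this section and its proofs are unweighted.

**Lemma 4.** *All market shares are at most $3\tau$, and $C\le1000B^2Dn$. There are numbers $\kappa_l^0>0$, with $\kappa^0_l\ge B$ in layer $0$, such that*
$$\sum_m\Lambda_m\beta_m(\alpha)=\mathrm{const}-\sum_l\kappa^0_ly_l+\mathsf{pen}(y),$$
*where the function $\mathsf{pen}$ has the following properties.*

*(a) $\mathsf{pen}(y)\ge B\,\mathsf{res}(y)+B\,\mathsf{out}(y)$ for all $y\in[-B,4B]^{\mathcal L}$.*

*(b) Any $y^0,\ldots,y^D\in[-B,B]^n$ can be extended to the auxiliary flights so that $\mathsf{pen}(y)\le6B\,\mathsf{res}(y)+B\,\mathsf{out}(y)$.*

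All flights are mandatory. A flight $l$ outside layer $0$ has one compatible fleet type, with $\kappa_l^0$ seats. Flight $l=(0,i)$ has two, with $\kappa_l^0-\chi_i$ seats for $\chi_i=\pm1$. A plan is thus a vector $\chi\in\{\pm1\}^n$. By Lemmas 1 and 4,

$$r(\chi)=\mathrm{const}-B\sum_i\chi_i-G(\chi),\qquad G(\chi)=\max_{y\in[-B,4B]^{\mathcal L}}\{\chi\cdot y^0-\mathsf{pen}(y)\}.\tag{4}$$

Taking all $y^t=0$ in Lemma 4(b) gives $G\ge0$. Since $\chi\cdot y^0\le n+\mathsf{out}(y)$, Lemma 4(a) gives $G\le n$.

### 6.2. Two Distributions of Plans

Write $i=(j,u)$ with $j,u\in\{0,1\}^k$. Given a map $\pi:\{0,1\}^k\to\{0,1\}^k$ and independent uniform signs $\zeta(j)$, put

$$\chi(j,u)=\zeta(j)(-1)^{u\cdot\pi(j)} .$$

Under the distribution $\mathcal D_\infty$, the map $\pi$ is uniformly random. Under $\mathcal D_R$, for a positive integer $R$, it is the composition of two independent uniformly random maps $\{0,1\}^k\to\{1,\ldots,R\}\to\{0,1\}^k$. The signs are independent of $\pi$.

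The Hadamard transform of $\chi$ is supported on the indices whose second half lies in the image of $\pi$. Revenue detects whether this support is large or small.

**Lemma 5.** *$\mathbb E_{\mathcal D_\infty}G\ge9n/16$ and $\mathbb E_{\mathcal D_{N/16}}G\le6n/16$.*

A sum of small tables cannot detect the difference while remaining bounded. The next lemma is a version of Zhandry's (2012) small-range bound, and we include a proof.

**Lemma 6.** *Let $F:\{\pm1\}^n\to[-2n,2n]$ be a sum of functions of at most $K\ge1$ coordinates each. Then*
$$|\mathbb E_{\mathcal D_\infty}F-\mathbb E_{\mathcal D_R}F|\le16K^4n/R .$$

Together these lemmas give Theorem 1(b).

## 7. Concluding Remarks and Future Directions

Revenue under the sales-based linear program can be decomposed within $\varepsilon C$ on every network, provided that subnetworks may overlap and tables need not come from fare splits. The logarithm of the required subnetwork size is $1/\varepsilon$ up to logarithmic factors. Substitution among nonstop flights already forces this rate. Any guarantee for much smaller subnetworks must therefore use further properties of the data.

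Three questions remain. The two bounds on $\ln K(\varepsilon)$ differ by a factor of order $\ln^2(1/\varepsilon)$. Our lower bound does not cover one-stop networks with independent demand, where smaller subnetworks may suffice. Finally, we have not analyzed the continuous relaxation of the overlapping formulation, or tested whether a few small overlapping tables help in practice.

## Appendix A: Proofs of Technical Results

Besides convex duality and Hoeffding's inequality, we use two classical facts.

- *Dvoretzky–Kiefer–Wolfowitz inequality* (Massart 1990). The empirical distribution function of $q$ independent samples differs from the true one by more than $s$ in the supremum norm with probability at most $2e^{-2qs^2}$. The expected difference is therefore at most $\sqrt{\pi/(2q)}$.
- *Markov's polynomial inequality.* If $P$ has degree at most $K$, then $\max|P'|\le(2K^2/\ell)\max|P|$ on any interval of length $\ell$.

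**Proof of Lemma 1.** Give the three families of constraints in (1) nonnegative multipliers $\alpha_l,\beta_m,\gamma_p$. The dual constraints are
$$\alpha(p)+\theta_p\beta_m+\gamma_p\ge h_p,\qquad \beta_m=\sum_{p\in\mathcal P(m)}v_p\gamma_p .$$
By the second of these, the dual objective equals $\sum_l\kappa_l\alpha_l+\sum_m\Lambda_m\beta_m$.

Fix $\alpha$. Feasibility forces $\beta_m$ to be at least the right side of (2), which is continuous, nonnegative and nonincreasing in $\beta$. The least feasible value is thus $\beta_m(\alpha)$, attained with $\gamma_p=(h_p-\alpha(p)-\theta_p\beta_m)^+$. Lowering a price $\alpha_l>\bar h$ to $\bar h$ changes no root and does not increase the objective. This proves the formula.

At $\beta=\sigma_m\bar h$, the right side of (2) is at most
$$\bar h\sum_pv_p(1-\theta_p\sigma_m)=\bar h\,\frac{(1-\sigma_m)\sum_pw_p+\sigma_m\sum_p\tilde w_p}{\hat w_m}=\sigma_m\bar h,$$
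because $(1-\sigma_m)\sum_pw_p=\sigma_mw_m$. Hence $\beta_m(\alpha)\le\sigma_m\bar h$. □

**Proof of Proposition 1.** Take $n$ inbound and $n$ outbound flights, all optional. Each inbound-outbound pair is a market with one product, with $h_p=1$, $\Lambda_m=2$, $w_p=w_m$ and $\tilde w_p=0$. Thus $d_p=1$ and $C=3n^2/2$. The two fleet types have $n$ and $n/2$ seats. Let $K\le n/2$.

(a) Add singleton subnetworks with zero tables so that all flights are covered. At most $nK\le n^2/2$ products have both legs in one subnetwork. Color the subnetworks red or blue at random. Some coloring gives at least $n^2/4$ products one leg of each color.

Consider the four plans that operate all flights, the red flights, the blue flights and no flights, always with large aircraft. The combination
$$r(\text{all})-r(\text{red})-r(\text{blue})+r(\text{none})$$
counts the products with one leg of each color. The same combination vanishes for every table. Hence $4\varepsilon C\ge n^2/4$, which gives $\varepsilon\ge1/24$.

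(b) Let $Q$ be the sum of $h_p^k$ over all pairs $(k,p)$ for which both legs of $p$ lie in $\mathcal L^k$. Consider the plan that cancels all inbound flights and the plan that cancels all outbound flights, with large aircraft elsewhere. Both have zero revenue. Under the first, subnetwork $k$ can sell every product whose inbound leg is outside $\mathcal L^k$. Under the second, the same holds for outbound legs. Adding the two errors gives $2\varepsilon C\ge n^2-Q$.

Now assign the small aircraft everywhere. True revenue is $n^2/2$. Subnetwork $k$ can sell all products with both legs in $\mathcal L^k$, since they use at most $K\le n/2$ seats on each flight. Hence $\varepsilon C\ge Q-n^2/2$. Adding the two inequalities gives $3\varepsilon C\ge n^2/2$, or $\varepsilon\ge1/9$. □

**Proof of Lemma 2.** *Step 1: ranges.* Within a market,
$$w_m\le\hat w_m,\qquad \hat w_m(1+\theta_pv_p)=\hat w_m+w_p-\tilde w_p\le w_m+\sum_{p'}w_{p'} .$$
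These inequalities imply $\sigma_m\Lambda_m\le\sum_{p\in\mathcal P(m)}d_p$ and $(1-\sigma_m)(1+\theta_pv_p)\le1$. Put
$$d_p'=(1-\sigma_m)v_p\Lambda_m=(1-\sigma_m)(1+\theta_pv_p)d_p .$$
Then $0\le d_p-d_p'\le\sigma_md_p$.

Problem (1) has an optimal solution with $z_m=\sum_p\theta_ps_p$. Its last constraint gives $s_p\le d_p$ and $z_m\le(\Lambda_m-z_m)\sum_p\theta_pv_p$. Hence
$$z_m\le\Lambda_m\frac{\sum_p(w_p-\tilde w_p)}{w_m+\sum_pw_p}\le\sigma_m\Lambda_m .$$

*Step 2: a penalized problem.* Use the variables
$$s_p'\in[0,d_p'],\qquad s_p''\in[0,d_p-d_p'],\qquad z_m\in[0,\sigma_m\Lambda_m],\qquad o_l\in\Big[0,\sum_{p\ni l,\ \nu_p>1}d_p\Big],$$
and write $s_p=s_p'+s_p''$. Here $o_l$ is the number of seats reserved for connecting passengers. Impose only the constraints
$$o_l+\sum_{p\ni l,\ \nu_p=1}s_p\le\kappa_l(\mathbf x)\qquad\forall l,\tag{5}$$
which involve disjoint sets of variables. Maximize
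$$
\begin{aligned}
\sum_ph_ps_p&-\sum_l\bar h\Big(\sum_{p\ni l,\ \nu_p>1}s_p-o_l\Big)^+-\sum_m\sigma_m\bar h\Big(\sum_{p\in\mathcal P(m)}\theta_ps_p-z_m\Big)^+\\
&-\sum_p\frac{2\bar h}{1+v_p}\big(s_p''+v_pz_m-v_p\sigma_m\Lambda_m\big)^+ .
\end{aligned}\tag{6}
$$

The maximum is at least $r(\mathbf x)$. Take the solution from Step 1, set $s_p'=\min(s_p,d_p')$, and let $o_l$ be the connecting load. All penalties then vanish.

For the reverse inequality, take the optimal dual solution from Lemma 1. It has $\alpha_l\le\bar h$, $\beta_m\le\sigma_m\bar h$, $\gamma_p\le\bar h$ and $v_p\gamma_p\le\beta_m\le\bar h$. In particular, $\gamma_p\le2\bar h/(1+v_p)$. For any point of the penalized problem, dual feasibility gives
$$\sum_ph_ps_p\le r(\mathbf x)+\sum_l\alpha_l\Big(\sum_{p\ni l}s_p-\kappa_l\Big)+\sum_m\beta_m\Big(\sum_{p\in\mathcal P(m)}\theta_ps_p-z_m\Big)+\sum_p\gamma_p(s_p+v_pz_m-v_p\Lambda_m).$$
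By (5) and $s_p'\le d_p'$, each of the three sums is at most the corresponding penalty in (6). The maximum of (6) is therefore $r(\mathbf x)$.

*Step 3: the matrix.* Write each variable as its upper limit times a variable $\xi_j\in[0,1]$. Replace each $-(\cdot)^+$ by $\min_{\eta_i\in[0,1]}-\eta_i(\cdot)$. This gives the stated form, with (5) defining $\Xi(\mathbf x)$. The absolute entries of $A$ add up as follows.

- The flight rows contribute $2\bar h\sum_{p:\nu_p>1}\nu_pd_p\le4\bar h\sum_p(\nu_p-1)d_p$.
- The row of market $m$ contributes at most $\sigma_m\bar h(\sum_pd_p+\sigma_m\Lambda_m)\le2\sigma_m\bar h\sum_pd_p$, with sums over $\mathcal P(m)$.
- The row of product $p$ contributes at most $2\bar h\sigma_m(d_p+v_p\Lambda_m)/(1+v_p)\le4\sigma_m\bar hd_p$.

The total is at most $6C$. Only the product rows have $b_i\ne0$, and there $b_i$ equals the entry in the column of $z_m$. □

**Proof of Lemma 3.** Let $\varphi(s)=\max_{u\in[0,1]}(su-\mu u^2/2)$. This function is convex, nondecreasing and 1-Lipschitz, and it vanishes for $s\le0$. Put
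$$t_j(\lambda)=g_j-\lambda e_j/\omega_j,\qquad \phi_j(\lambda)=\varphi(t_j(\lambda)+y_j)-\varphi(t_j(\lambda)),$$
$$\Gamma_0(\lambda)=\lambda\kappa+\sum_j\omega_j\varphi(t_j(\lambda)),\qquad\Gamma(\lambda)=\Gamma_0(\lambda)+\sum_j\omega_j\phi_j(\lambda).$$
By Lagrangian duality, $V^\mu_{\mathcal B}(0)=\min_{\lambda\ge0}\Gamma_0$ and $V^\mu_{\mathcal B}(y)=\min_{\lambda\ge0}\Gamma$.

For the sampled indices $j_1,\ldots,j_q$, define
$$\hat\Gamma(\lambda)=\Gamma_0(\lambda)+\frac{\omega_{\mathcal B}}q\sum_{s=1}^q\phi_{j_s}(\lambda).$$
This function is continuous and piecewise quadratic, and it equals $\lambda\kappa$ plus a constant for large $\lambda$. Let $\hat\lambda$ be its least minimizer on $[0,\infty)$, and set $\hat V^\mu_{\mathcal B}(y)=\hat\Gamma(\hat\lambda)$. Since $|\phi_j|\le|y_j|$, the second claim in (a) follows.

By convexity of $\varphi$, both the positive part and the negative part of each $\phi_j$ are nonincreasing in $\lambda$, with values in $[0,2]$. Write each part as $\int_0^2\mathbf 1\{\phi_j^\pm(\lambda)>s\}\,ds$. For fixed $s$, the indicator says that $\lambda$ lies below a threshold determined by $j$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to these thresholds and integrate over $s$. For $\Delta=\sup_\lambda|\hat\Gamma-\Gamma|$, this gives
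$$\mathbb E\Delta\le4\omega_{\mathcal B}\sqrt{\pi/(2q)}\le6\omega_{\mathcal B}/\sqrt q ,$$
which proves (a).

For (b), the vector $\hat\Pi(y)$ maximizes the Lagrangian at $\hat\lambda$ over the box. The Lagrangian is strongly concave, and its value at the feasible point $\Pi(y)$ is at least $V^1_{\mathcal B}(y)$. Therefore
$$V^1_{\mathcal B}(y)+\frac12\sum_j\omega_j\big(\hat\Pi(y)_j-\Pi(y)_j\big)^2\le\Gamma(\hat\lambda)\le V^1_{\mathcal B}(y)+2\Delta .$$
Taking expectations proves (b). □

**Proof of Proposition 2.** *Range and locality.* All computed iterates lie in the unit box, so every argument of $\hat\Pi$ has entries in $[-1,2]$. Lemma 3(a) and $|b_i|\le\omega_i$ give $|Y_{\mathcal B}|\le\omega_{\mathcal B}$. Hence $|Z|\le W$.

Fix all sampled indices. An entry of $\hat\Pi(y)$ reads at most one capacity and $q+1$ entries of $y$. Each entry of $y$ reads at most $q+1$ entries of earlier iterates. After $s$ half-steps, an entry thus depends on at most $\sum_{s'<s}(q+1)^{2s'}\le(q+1)^{2s}$ flights. Finally, $Y_{\mathcal B}$ reads at most one capacity and $q^2T$ entries of the iterates. The total is at most $1+q^2T(q+1)^{4T}\le(q+1)^{4T+3}$.

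*Comparison with exact projections.* Fix $\mathbf x$ and put $u^0=0$. Let $u^{t+1/2}$ and $u^{t+1}$ be obtained by applying $\Pi$ to the arguments used in Step 1 of the algorithm. These points lie in $U(\mathbf x)$ and agree with the computed iterates on $I$. Apply Lemma 3(b) conditionally on the argument and sum over blocks. For every iterate index $s$, this gives
$$\mathbb E\|\hat u^s-u^s\|\le(24/\sqrt q)^{1/2}\le5/T .$$
Together with (3) and $\|Su\|\le\|u\|$, this shows that
$$u^{t+1/2}=\Pi(u^t+Su^t+\delta_t),\qquad u^{t+1}=\Pi(u^t+Su^{t+1/2}+\delta_t'),$$
where $\mathbb E\|\delta_t\|$ and $\mathbb E\|\delta_t'\|$ are at most $11/T$.

*The extragradient inequality.* Abbreviate $u^t,u^{t+1/2},u^{t+1}$ by $u_-,u_\circ,u_+$. For every $u\in U(\mathbf x)$, the optimality conditions of the two projections give
$$
\begin{aligned}
2\langle g+Su_\circ+\delta_t',\,u-u_+\rangle&\le\|u-u_-\|^2-\|u-u_+\|^2-\|u_+-u_-\|^2,\\
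2\langle g+Su_-+\delta_t,\,u_+-u_\circ\rangle&\le\|u_+-u_-\|^2-\|u_+-u_\circ\|^2-\|u_\circ-u_-\|^2 .
\end{aligned}
$$
Also,
$$2\langle S(u_\circ-u_-),u_+-u_\circ\rangle\le\|u_\circ-u_-\|^2+\|u_+-u_\circ\|^2 .$$
Add the three inequalities and use that the box has diameter one:
$$\langle g+Su_\circ,\,u-u_\circ\rangle\le\tfrac12\|u-u_-\|^2-\tfrac12\|u-u_+\|^2+\|\delta_t\|+\|\delta_t'\| .\tag{7}$$

For $u=(\xi,\eta)$, the left side of (7) equals $[\Phi(\xi,\eta_\circ)-\Phi(\xi_\circ,\eta)]/W$. Let $\bar\xi\in\Xi(\mathbf x)$ be the average of the $\xi$-parts of the exact points $u^{t+1/2}$. Averaging (7) over $t$ gives, simultaneously for all $(\xi,\eta)\in U(\mathbf x)$,
$$\Phi(\xi,\bar\eta)-\Phi(\bar\xi,\eta)\le\frac W{2T}+\frac WT\sum_t\big(\|\delta_t\|+\|\delta_t'\|\big).$$
Put $\psi=\max_{\xi\in\Xi(\mathbf x)}\Phi(\xi,\bar\eta)$. By Lemma 2, $\min_\eta\Phi(\bar\xi,\eta)\le r(\mathbf x)\le\psi$. Hence
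$$0\le\mathbb E\psi-r(\mathbf x)\le23W/T .$$

*Evaluation.* The maximization defining $\psi$ separates over blocks:
$$\psi=\sum_ib_i\bar\eta_i+\sum_{\mathcal B\subseteq J}V^0_{\mathcal B}(S\bar u).$$
By (3), replacing $S\bar u$ with $\hat S\bar u$ changes this by at most $W/\sqrt q$ in expectation. By Lemma 3(a), then replacing $V^0$ with $\hat V^0$ changes it by at most $6W/\sqrt q$ in expectation. The result is $r_0(\mathbf x)+\sum_{\mathcal B}Y_{\mathcal B}$, whose mean is $r_0(\mathbf x)+\mathbb EZ(\mathbf x)$. Since $\sqrt q\ge T$, the total error is at most $30W/T$. □

**Proof of Theorem 1(a).** Set
$$T=\lceil403/\varepsilon\rceil,\qquad M=\big\lceil2T^2\big(2|\mathcal L|\ln(|\mathcal F|+1)+1\big)\big\rceil .$$
Let $Z_1,\ldots,Z_M$ be independent outputs of Algorithm 1. For a fixed plan, Hoeffding's inequality gives
$$\Pr\Big(\Big|\frac1M\sum_kZ_k(\mathbf x)-\mathbb EZ(\mathbf x)\Big|>\frac WT\Big)\le2e^{-M/(2T^2)}\le(|\mathcal F|+1)^{-2|\mathcal L|}.$$
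Take a union bound over plans and apply Proposition 2. With probability at least $1-2^{-|\mathcal L|}$,
$$\Big|r(\mathbf x)-r_0(\mathbf x)-\frac1M\sum_kZ_k(\mathbf x)\Big|\le\frac{31W}T=\frac{403C}T\le\varepsilon C\qquad\forall\mathbf x .$$
The single-flight terms of $r_0$ and the functions $Z_k/M$ form the decomposition, and $\ln K=O(T\ln T)$.

Each table has at most $(|\mathcal F|+1)^K$ entries. For fixed $\varepsilon$, each entry requires a bounded number of minimizations of one-dimensional piecewise quadratic functions with polynomially many pieces. □

**Proof of Corollary 1.** When $\mathbf x$ is binary, the linking constraints force $\lambda_{k,\cdot}$ to be the indicator of the decisions on $\mathcal L^k$. The objective then differs from true profit by at most $\varepsilon C$ at every feasible plan, so its maximizer loses at most $2\varepsilon C$. The size bound follows from Theorem 1(a).

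For random data, let each run of Algorithm 1 first draw an independent scenario. Replace $r_0$ by its expectation, which is still a sum of single-flight functions. Proposition 2 holds in every scenario, with $W\le13\bar C$. The proof of Theorem 1(a) therefore applies to expected revenue, with $\bar C$ in place of $C$. □

**Proof of Lemma 4.** A gate market has share $(w+\tau)/(1+\tau)\le3\tau$, and
$$\sum_pd_p\le\Lambda\frac{w+\tau}{1-w}\le6\tau\Lambda\le\frac{30B}\tau .$$
There are $2Dn$ gate markets. Each of the $4n$ boundary markets has share $\tau$ and $d_p=B$. Therefore
$$C\le5B(180BDn+Bn)\le1000B^2Dn .$$

Consider a gate market. Let $p$ range over its high-fare products, and let $y_p$ be the coordinate of the flight of $p$. Put
$$\ell=4wB-\sum_pw_py_p,\qquad \Delta=\sum_pw_py_p-y_{\mathsf e},\qquad\beta_0=\ell+\gamma\Delta^+ .$$
Equation (2) reads
$$(1-w)\beta=\sum_pw_p(4B-y_p-\beta)^++\tau(\ell+\Delta-\beta)^+ .$$
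At $\beta=\beta_0$, the right side is at least
$$\ell-w\beta_0+\tau(1-\gamma)\Delta^+=(1-w)\beta_0 .$$
Hence $\beta_m\ge\beta_0$, with equality if $4B-y_p\ge\beta_0$ for every $p$. This condition holds when all coordinates lie in $[-B,B]$, because then $\beta_0\le\max(\ell,\ell+\Delta)\le4wB+B\le3B$.

Next,
$$\Lambda\beta_0=\Lambda(\ell+\gamma\Delta/2)+(2B/\tau)|\Delta| .$$
The first term is affine in $y$, with a negative coefficient on each flight of the market. The two boundary markets of a flight $l$ contribute exactly
$$B(1-y_l)^++B(-1-y_l)^+=B(1-y_l)+B(|y_l|-1)^+ .$$
Define $\mathrm{const}-\sum_l\kappa_l^0y_l$ to be the sum of all the affine terms just displayed, and let $\mathsf{pen}$ be the remainder of $\sum_m\Lambda_m\beta_m$. The claims about $\kappa^0$ follow.

For a triple $(l_1,l_2,l_3)$, put $\rho=y_{l_1}+y_{l_2}-\sqrt2y_{l_3}$. The values of $\Delta$ in its two markets differ by $\tau\rho$. Their absolute values thus sum to at least $\tau|\rho|$, with equality when $y_{\mathsf e}=\sqrt2\tau y_{l_3}$. Consequently,
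$$\mathsf{pen}(y)\ge2B\sum_{\text{triples}}|\rho|+B\,\mathsf{out}(y).$$
Equality holds for this choice of the auxiliary coordinates whenever all $y^t\in[-B,B]^n$, since then $|y_{\mathsf e}|\le B$ as well.

Finally, let $e_{\mathsf c},e_{\mathsf d}$ be the two entries of $y^t-U_ty^{t-1}$ at a gate. Its triples have $\rho_1=-\sqrt2e_{\mathsf c}$ and $\rho_2=e_{\mathsf c}+e_{\mathsf d}$. Thus
$$\tfrac12(|e_{\mathsf c}|+|e_{\mathsf d}|)\le|\rho_1|+|\rho_2|\le3(|e_{\mathsf c}|+|e_{\mathsf d}|),$$
which gives (a) and (b). □

**Proof of Lemma 5.** *Partial transforms.* Let $Q\subseteq\{0,1\}^k$ be a set, determined by $\pi$, on which $\pi$ takes each value at most 288 times. Let $f^0$ agree with $\chi$ for $j\in Q$ and vanish elsewhere, and put $f^t=U_tf^{t-1}$. Given $\pi$, each entry of $f^t$ is a linear combination of the signs $\zeta(j)$.

For $t\le k$, the combination has at most $2^t$ terms, with coefficients $\pm2^{-t/2}$. For $t=k+s$, the first $s$ bits of the character $u\mapsto(-1)^{u\cdot\pi(j)}$ have also been transformed. This gives

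$$f^{k+s}(j',u)=\sqrt{2^s/N}\sum_{\substack{j\in Q:\ \pi(j)\text{ and }u\text{ agree}\\ \text{in their first }s\text{ bits}}}\pm\zeta(j),\tag{8}$$

where the signs $\pm$ do not depend on $\zeta$. The sum has at most $288\cdot2^{k-s}$ terms. In both cases, the squared coefficients total at most 288. By Hoeffding's inequality, $\Pr(|f_i^t|>z)\le2e^{-z^2/576}$.

Let $\bar f^t$ be $f^t$ clipped to $[-B,B]$, and put $\delta^t=f^t-\bar f^t$. Then $\delta^0=0$, and integrating the tail gives
$$\mathbb E|\delta_i^t|\le\frac{576}Be^{-B^2/576}\le\frac1{288BD}.$$
Hence

$$\mathbb E\sum_{t=1}^D\|\delta^t\|_1\le\frac n{288B}.\tag{9}$$

*The distribution $\mathcal D_\infty$.* Let $Q$ contain one preimage of each value of $\pi$. Then $\mathbb E|Q|\ge(1-1/e)N\ge5N/8$. Take $y^t=\bar f^t$. The entries of $f^0$ lie in $\{0,\pm1\}$, and so do those of $f^D$, by (8) with $s=k$. Therefore $\mathsf{out}(y)=0$ and $\chi\cdot y^0=N|Q|$.

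Since $y^t-U_ty^{t-1}=U_t\delta^{t-1}-\delta^t$ and $\|U_t\delta\|_1\le\sqrt2\|\delta\|_1$, we have $\mathsf{res}(y)\le3\sum_t\|\delta^t\|_1$. Lemma 4(b) and (9) now give
$$\mathbb EG\ge\frac{5n}8-18B\cdot\frac n{288B}=\frac{9n}{16}.$$

*The distribution $\mathcal D_{N/16}$.* Two distinct points have the same image with probability at most $17/N$. The fiber of $\pi$ containing a given point thus has expected size at most 18. Let $Q$ be the union of the fibers of size at most 288. Each point is omitted with probability at most $1/16$, so
$$\mathbb E\|\chi-f^0\|_1\le n/16 .$$
By (8), $f^D(j',u)=0$ unless $u$ lies in the image of $\pi$. Thus $f^D$ has at most $n/16$ nonzero entries. Orthogonality gives $\|f^D\|_2\le\sqrt n$, and hence $\|f^D\|_1\le n/4$.

For any $y\in[-B,4B]^{\mathcal L}$, orthogonality also gives the identity
$$\chi\cdot y^0=(\chi-f^0)\cdot y^0+f^D\cdot y^D+\sum_{t=1}^Df^t\cdot(U_ty^{t-1}-y^t).$$
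The entries of $U_ty^{t-1}-y^t$ have absolute value at most $10B$. Splitting $f^t=\bar f^t+\delta^t$, we bound the three terms by
$$
\begin{aligned}
(\chi-f^0)\cdot y^0&\le\|\chi-f^0\|_1+\sum_i(|y_i^0|-1)^+,\\
f^D\cdot y^D&\le\|f^D\|_1+B\sum_i(|y_i^D|-1)^++4B\|\delta^D\|_1,\\
\sum_tf^t\cdot(U_ty^{t-1}-y^t)&\le B\,\mathsf{res}(y)+10B\sum_t\|\delta^t\|_1 .
\end{aligned}
$$
Subtract $\mathsf{pen}(y)$, apply Lemma 4(a), and maximize over $y$:
$$G(\chi)\le\|\chi-f^0\|_1+\|f^D\|_1+14B\sum_t\|\delta^t\|_1 .$$
By (9), the expectation is at most $n/16+n/4+n/16=6n/16$. □

**Proof of Lemma 6.** Each summand of $F$ depends on $\zeta$ and $\pi$ at some number $K'\le K$ of points $j$. Under $\mathcal D_R$, the first random map partitions these points by their images. A given partition with $s$ classes has probability
$$R(R-1)\cdots(R-s+1)/R^{K'} .$$
For all positive integers $R$, this is a fixed polynomial in $1/R$ of degree at most $K$. Its value at zero is one for the partition into singletons, and zero otherwise. Given the partition, the classes receive independent uniform values of $\pi$, whatever $R$ is. Hence there is a polynomial $P$ of degree at most $K$ with
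$$P(1/R)=\mathbb E_{\mathcal D_R}F\quad\forall R\ge1,\qquad P(0)=\mathbb E_{\mathcal D_\infty}F .$$
In particular, $|P|\le2n$ at all of these points.

Put $R_0=2K^2$, and let $P_{\max}$ be the maximum of $|P|$ on $[0,1/R_0]$. Markov's polynomial inequality gives $|P'|\le R_0^2P_{\max}$ on this interval. Every point of the interval is within $1/(2R_0^2)$ of some $1/R$ with $R\ge R_0$. Thus $P_{\max}\le2n+P_{\max}/2$. It follows that $P_{\max}\le4n$ and $|P'|\le16K^4n$, which proves the claim for $R\ge R_0$. For $R<R_0$, the claimed bound exceeds $4n$ and holds trivially. □

**Proof of Theorem 1(b).** Use the instance of Section 6 with $\tau=\min(1/4,\bar\sigma/3)$. Each market has at most three products. A flight serves at most two markets in each of its gates. A flight in layer $0$ or $D$ belongs to one gate and has two boundary markets. Every flight therefore serves at most four markets.

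Let $k$ be the largest integer for which $1000B^2D\varepsilon\le1/32$. Since $B^2D=\Theta(k\ln k)$, we have $k\ge4$ for small $\varepsilon$, and
$$k=\Theta\Big(\frac1{\varepsilon\ln(1/\varepsilon)}\Big).$$
By Lemma 4, any $(K,\varepsilon)$-decomposition has error at most $n/32$. Substitute it for $r$ in (4) and solve for $G$. This produces a function $F$ with $|F-G|\le n/32$ that is a sum of functions of at most $\max(K,1)$ coordinates. Since $0\le G\le n$, we have $|F|\le2n$. Lemmas 5 and 6 give
$$\frac n8=\frac{3n}{16}-\frac{2n}{32}\le\mathbb E_{\mathcal D_\infty}F-\mathbb E_{\mathcal D_{N/16}}F\le\frac{256\max(K,1)^4\,n}N .$$
For $\varepsilon_0$ small enough, this implies $K\ge2^{(k-11)/4}$, which is the stated bound.

The bound persists if accuracy is required only on feasible plans. Place all flights on one route, give each a return flight with no products and the same fleet type, and provide enough aircraft. Every $\chi$ then defines a feasible plan in which each flight's decision depends on at most one coordinate of $\chi$. The argument above applies unchanged. □
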